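# The Broadcast Channel with Degraded Message Sets and Unreliable Two-Way Conference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder often has to transmit without knowing whether its receivers will be able to cooperate. Itzhak and Steinberg found the capacity region of the broadcast channel with degraded message sets when there is one unreliable link, leaving a decoder that recovers every message unaided. We allow unreliable links in both directions, interaction, any number of nested messages, and secrecy constraints at both decoders. We prove a single-letter outer bound for every discrete memoryless channel. It is the capacity region if each state of the links meets one of three conditions:

1. One decoder must be able to recover, without help, all the messages demanded in that state.
2. One link is large enough to convey a channel output, and the decoder it enters has no secrecy constraint in that state.
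3. No secrecy is required, one decoder demands all messages, and the other decoder's output is a function of the input and of the first decoder's output.

The first two conditions do not restrict the channel. For vector Gaussian channels, Gaussian superposition is optimal when each state meets the first condition, or the second with an unlimited link.

## I. Introduction

When two receivers can talk to each other, the help need not flow in one direction. Together they may recover a message that neither can decode alone. If their links may fail, one codeword must serve every state of the links. It may also have to hide some messages from a receiver in the states where that receiver is not entitled to them.

Körner and Marton [3] solved the broadcast channel (BC) with degraded message sets. A conference link was added in [4] for physically degraded channels, and in [5] for general channels with degraded message sets. Unreliable links were treated for physically degraded channels in [6]. Itzhak and Steinberg removed the degradedness assumption in [1], and allowed finitely many link capacities in [2]. Their link is one-way, and its sender decodes everything by itself. Recent results for one-way links and private messages appear in [8].

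For *reliable* two-way links, Farsani and Yu [7, Thm. 4] found the capacity region with two degraded messages when $Y_2$ is a function of $(X,Y_1)$. Secrecy was studied without a link in [9]. With a reliable one-way link, and a private message for each decoder, it was solved in [10] for semi-deterministic and physically degraded channels.

In this work we treat unreliable two-way conferences, including messages that no decoder can recover alone. Theorem 1 gives an outer bound for all link capacities and shows that it is tight under the three conditions above. It contains the capacity theorem of [1], its extension in [2], and [7, Thm. 4]. Theorem 2 extends the scalar Gaussian example of [1] to non-degraded vector channels, under the first condition or the second with an unlimited link. We do not determine the capacity region for arbitrary finite links on arbitrary channels, a problem that includes the primitive relay channel.

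The main step is a converse that assigns to any code the layer rates of a superposition code, matching the equivocations at both decoders at once. It rests on a multilevel version of the Körner–Marton entropy characterization [11, Ch. 15], and it makes the extreme-point argument of [1] unnecessary. The direct part combines the binning of [4], [5], hash-and-forward [12], and the random binning method of [13]. The Gaussian proof uses the rotation argument of Geng and Nair [14].

Section II defines the model, Section III states the results, and Section IV contains the proofs.

## II. System Model and Definitions

The channel $p(y_1,y_2|x)$ is memoryless, with finite alphabets except in the Gaussian example. We write $Y_0=(Y_1,Y_2)$, $M^j=(M_1,\dots,M_j)$ and $M_B=(M_j)_{j\in B}$. Logarithms are to base 2.

There are $K$ independent uniform messages and a finite set $\mathcal S$ of conference states. The decoders know the state and the encoder does not. A *configuration* specifies, for each decoder $a\in\{1,2\}$ and each state $s$:

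- the capacity $C_{a,s}\in[0,\infty]$ of the link **into** decoder $a$;
- a demand $d_{a,s}\in[1:K]$, meaning that decoder $a$ must recover $M^{d_{a,s}}$;
- a set $B_{a,s}\subseteq[d_{a,s}+1:K]$ of messages to be hidden from decoder $a$.

We assume that some demand equals $K$. The configuration is *without secrecy* if all the sets $B_{a,s}$ are empty.

**Definition 1.** An $(n,\boldsymbol\mu,\boldsymbol\nu,\epsilon)$ code consists of message sets $[1:\mu_j]$, a possibly stochastic encoder $M^K\mapsto X^n$, and, for each state, a conference and two decoders.

The conference takes place after the transmission. It is a finite sequence of symbols from fixed finite sets, sent in a fixed order. Each symbol is a function of its sender's channel output and of the symbols that sender has received. Let $\Phi_{a,s}$ be everything decoder $a$ receives in state $s$, and let $\nu_{a,s}$ be the number of its possible values. The decoders $g_{a,s}$ must satisfy, for all $(a,s)$,

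$$\Pr\{g_{a,s}(Y_a^n,\Phi_{a,s})\ne M^{d_{a,s}}\}\le\epsilon,\qquad I(M_{B_{a,s}};Y_a^n,\Phi_{a,s})\le\epsilon .$$

A nonnegative vector $(R_1,\dots,R_K)$ is *achievable* if, for all $\epsilon,\gamma>0$ and all large $n$, there is such a code with $\log\mu_j\ge n(R_j-\gamma)$ and $\log\nu_{a,s}\le n(C_{a,s}+\gamma)$. The capacity region $\mathcal C$ is the set of achievable vectors.

**Definition 2.** A state $s$ is *regular* if, for some labeling $\{a,b\}=\{1,2\}$, one of the following holds.

- **(S1)** Some state $s'$ has $C_{a,s'}=0$ and $d_{a,s'}\ge\max\{d_{1,s},d_{2,s}\}$.
- **(S2)** $C_{a,s}\ge\max_{p(x)}H(Y_b|Y_a)$ and $B_{a,s}=\emptyset$.
- **(S3)** $Y_b$ is a function of $(X,Y_a)$, $d_{a,s}=K$, and the configuration is without secrecy.

We call $a$ the *leader* of $s$. The leader and the condition may change from state to state, and the capacity $C_{b,s}$ is always arbitrary. A state in which both links are absent satisfies (S1) with $s'=s$.

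## III. Capacity Region for the BC with Degraded Message Sets and Unreliable Two-Way Conference

A *chain* is a Markov chain $U_1-\cdots-U_K-X-Y_0$ with finite auxiliary alphabets. We let $U_0$ be constant and $U_{K+1}=X$. Given layer rates $\rho_1,\dots,\rho_{K+1}\ge0$, put $\rho(l,m)=\sum_{j=l+1}^m\rho_j$. For $a=0,1,2$ define

$$\Delta_{a,j}=\rho_j-I(U_j;Y_a|U_{j-1}),\qquad 
\Delta_a(l,m)=\sum_{j=l+1}^m\Delta_{a,j}=\rho(l,m)-I(U_m;Y_a|U_l).$$

Thus $\Delta_{a,j}$ is the amount by which layer $j$ exceeds what $Y_a$ can resolve.

Let $\mathcal R^i$ be the set of nonnegative rate vectors such that, for some chain and some layer rates,

$$\sum_{j\le m}R_j\le\rho(0,m),\qquad 1\le m\le K,\tag{1a}$$

$$\Delta_0(l,K+1)\le0,\qquad 0\le l\le K,\tag{1b}$$

and, for every $(a,s)$, with $d=d_{a,s}$ and $B=B_{a,s}$,

$$\Delta_a(l,d)\le C_{a,s},\qquad 0\le l<d,\tag{1c}$$

$$\sum_{j\in B,\ j\le m}R_j\le\Delta_a(d,m),\qquad \min B\le m\le K+1.\tag{1d}$$

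Condition (1d) is void when $B$ is empty.

Without secrecy the layer rates can be eliminated. Take $U_K=X$. For $0\le l<m\le K$, let $\omega(l,m)$ be the minimum of $I(U_m;Y_a|U_l)+C_{a,s}$ over the pairs $(a,s)$ with $d_{a,s}=m$. When $m=K$, include $I(X;Y_0|U_l)$ in this minimum. An empty minimum is $\infty$. Section IV-A shows that $\mathcal R^i$ is then the union, over chains, of the regions

$$R_1+\dots+R_m\le L_m\quad(1\le m\le K),\qquad L_0=0,\quad L_m=\min_{l<m}\{L_l+\omega(l,m)\}.\tag{2}$$

We list some special cases.

*Case 1. One-way unreliable conference.* Let $K=3$, without secrecy. Decoder 1 always has $(C_{1,s},d_{1,s})=(0,3)$. Decoder 2 has $(C_{2,s},d_{2,s})=(0,1)$ or $(C_{12},2)$. Both states satisfy (S1), and (2) is the region of [1]. More messages and more states give the one-way model with finitely many link capacities [2].

*Case 2. Two-way unreliable conference.* Add to Case 1 a reverse link of capacity $C_{21}$, present together with the forward link. Add also a message $M_4$, which decoder 1 must recover when the conference is present. Then (2) reads

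$$
\begin{aligned}
R_1&\le L_1=I(U_1;Y_2),\\
R_1+R_2&\le L_2=I(U_2;Y_2)+C_{12},\\
R_1+R_2+R_3&\le L_3=\min\{I(U_3;Y_1),\ L_1+I(U_3;Y_1|U_1),\ L_2+I(U_3;Y_1|U_2)\},\\
R_1+R_2+R_3+R_4&\le L_3+\min\{I(X;Y_1|U_3)+C_{21},\ I(X;Y_1Y_2|U_3)\}.
\end{aligned}\tag{3}
$$

For every channel, both states are regular if $C_{21}=0$, or $C_{21}\ge\max_{p(x)} H(Y_2|Y_1)$, or $C_{12}\ge\max_{p(x)} H(Y_1|Y_2)$. If $Y_2$ is a function of $(X,Y_1)$, they are regular for all $C_{12},C_{21}$.

*Case 3. Reliable two-way conference.* Take one state, $K=2$, $d_{1,s}=2$, $d_{2,s}=1$, no secrecy, and $Y_2$ a function of $(X,Y_1)$. This satisfies (S3) and is the setting of [7, Thm. 4].

*Case 4. Confidential messages.* Condition (S1) does not involve the secrecy sets. Arbitrary sets $B_{2,s}$ can therefore be added to Case 1, for every channel and any number of link capacities. Condition (S2) covers, for example, a message that is hidden from each decoder when the conference is absent and is recovered when a large link is present.

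Let $\mathcal R^o$ be defined as $\mathcal R^i$, with $|\mathcal U_j|\le(|\mathcal X|+3K)^j$ and with (1c) replaced by

$$\sum_{j=1}^{d_{a,s}}[\Delta_{a,j}]^+\le C_{a,s}.\tag{4}$$

**Theorem 1.** *For every discrete memoryless BC and every configuration, $\mathcal C\subseteq\mathcal R^o\subseteq\mathcal R^i$. If all states are regular, then*

$$\mathcal C=\mathcal R^o=\mathcal R^i .$$

*Outline of the proof:* From any code we construct layer rates for which $n\Delta_{a,j}=H(M_j|M^{j-1},Y_a^n)$, for both decoders and all $2\le j\le K$. This gives $\mathcal R^o$. In the direct part each message is a hash of the layer indices up to its level. The leader decodes first and then sends a bin index to the other decoder.

*Remark.* Regularity cannot simply be omitted. Take Case 3 with a general channel, $C_{2,s}=0$ and $R_1=0$. This is the primitive relay channel, and $\mathcal R^o$ gives the cut-set bound, which is not always achievable [15]. Still, for every channel and all capacities, (3) is an outer bound. It becomes achievable once the reverse link is given $\max_xH(Y_2|Y_1,X=x)$ extra capacity; see (14).

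**Example.** Consider the vector Gaussian BC

$$Y_a=G_aX+Z_a,\qquad a=1,2,\qquad \frac1n\sum_{i=1}^nE\|X_i\|^2\le P,$$

where $X\in\mathbb R^k$, $P>0$, and $G_1,G_2$ are arbitrary matrices. The noise $Z_0=(Z_1,Z_2)$ is zero-mean Gaussian with nonsingular covariance, and is i.i.d. in time. Let $G_0$ be $G_1$ stacked on $G_2$, let $N_a$ be the covariance of $Z_a$, and put

$$\psi_a(\Sigma)=\tfrac12\log\det\big(I+N_a^{-1}G_a\Sigma G_a^{\mathsf T}\big),\qquad a=0,1,2.$$

A *Gaussian chain* is given by matrices $\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_{K+1}=0$ with $\operatorname{tr}\Sigma_0\le P$. It has $U_0=0$ and independent increments $U_j-U_{j-1}\sim\mathcal N(0,\Sigma_{j-1}-\Sigma_j)$. Hence

$$I(U_m;Y_a|U_l)=\psi_a(\Sigma_l)-\psi_a(\Sigma_m).$$

**Theorem 2.** *Suppose that each state satisfies (S1), or has a decoder $a$ with $C_{a,s}=\infty$ and $B_{a,s}=\emptyset$. Then the capacity region of the vector Gaussian BC is the region (1) evaluated over Gaussian chains. Without secrecy it is the region (2) evaluated over Gaussian chains with $\Sigma_K=0$.*

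## IV. Proofs

We begin with two lemmas. The first adapts the entropy characterization of [11, Ch. 15] to nested conditioning variables and to the joint output $Y_0$. Its point is that one offset $t_j$ serves all three outputs.

**Lemma 3.** *Let $A_1,\dots,A_K$ be random variables, each a function of the next. Let $X^n$ be sent over the channel, with $A_K-X^n-Y_0^n$ Markov. Let $Q$ be uniform on $[1:n]$ and independent of these variables, and put*

$$U_j=(Q,A_j,Y_1^{Q-1},Y_{2,Q+1}^n),\qquad X=X_Q,\qquad Y_a=Y_{a,Q},$$

$$t_j=\frac1n\sum_{i=1}^nI(Y_{2,i+1}^n;Y_{1,i}|A_j,Y_1^{i-1})\ge0 .$$

*Then $U_1-\cdots-U_K-X-Y_0$ is Markov and, for $1\le j\le K$,*

$$\tfrac1nI(X^n;Y_a^n|A_j)=I(X;Y_a|U_j)+t_j,\qquad a=1,2,\tag{5a}$$

$$\tfrac1nI(X^n;Y_0^n|A_j)\le I(X;Y_0|U_j)+t_j,\tag{5b}$$

$$\tfrac1nI(X^n;Y_a^n)\le I(X;Y_a),\qquad a=0,1,2.\tag{5c}$$

*The same holds for the Gaussian channel when $X^n$ has finite power.*

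*Proof.* Each $U_j$ is a function of the next and the channel is memoryless, so the Markov property holds.

Expand $H(Y_1^n|A_j)$ forward in time and $H(Y_2^n|A_j)$ backward. The Csiszár sum identity gives $nt_j=\sum_iI(Y_1^{i-1};Y_{2,i}|A_j,Y_{2,i+1}^n)$. Therefore

$$\tfrac1nH(Y_a^n|A_j)=H(Y_a|U_j)+t_j,\qquad a=1,2.$$

Dropping $Y_{1,i+1}^n$ from the conditioning gives

$$\tfrac1nH(Y_2^n|Y_1^n,A_j)=\tfrac1n\sum_iH(Y_{2,i}|Y_1^n,Y_{2,i+1}^n,A_j)\le H(Y_2|Y_1,U_j).$$

Adding the identity for $a=1$, we get $\frac1nH(Y_0^n|A_j)\le H(Y_0|U_j)+t_j$. Also $\frac1nH(Y_a^n)\le H(Y_a)$. Subtracting $\frac1nH(Y_a^n|X^n)=H(Y_a|X)$ from these relations proves (5). In the Gaussian case use differential entropies, all of which are finite. ∎

The second lemma is a nested form of the random binning lemma of [13].

**Lemma 4.** *Let $W_1,\dots,W_K$ be finite-valued and jointly distributed with a variable $Z$. Let $M_j=\pi_j(W^j)$, where the $\pi_j$ are uniformly random functions into $[1:\mu_j]$, independent of each other and of $(W^K,Z)$. Fix $B\subseteq[1:K]$ and $\xi>0$. Let $\mathcal G$ be the event that*

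$$p(W^m|Z)\prod_{j\in B,\ j\le m}\mu_j\le\xi\qquad\text{for all }m\in B .$$

*Then $E_\pi\|p_{M_BZ}-\mathrm{unif}\times p_Z\|_1\le2\Pr(\mathcal G^c)+\sqrt{K\xi}$.*

*Proof.* Fix $z$. Put $q(w)=p(w|z)\mathbf 1\{(w,z)\in\mathcal G\}$ and $\mu=\prod_{j\in B}\mu_j$. For a value $v$ of $M_B$, let

$$T(v)=\sum_wq(w)\,\mathbf 1\{\pi_j(w^j)=v_j\text{ for all }j\in B\}.$$

Its mean is $\|q\|_1/\mu$.

The indicators of $w$ and $\tilde w$ are independent unless $w^m=\tilde w^m$ for some $m\in B$. If $m$ is the largest such index, their product has mean $\mu^{-2}\prod_{j\in B,\,j\le m}\mu_j$. Hence

$$\operatorname{Var}T(v)\le\mu^{-2}\sum_{m\in B}\sum_wq(w)\,p(w^m|z)\prod_{j\in B,\ j\le m}\mu_j\le K\xi\mu^{-2}.$$

So $E\sum_v|T(v)-ET(v)|\le\sqrt{K\xi}$. Restoring the mass outside $\mathcal G$ adds at most $2(1-\|q\|_1)$ to the distance. Now average over $z$. ∎

### A. Equivalence Proof

Since $\Delta_a(l,d)\le\sum_{j\le d}[\Delta_{a,j}]^+$, condition (4) implies (1c). Thus $\mathcal R^o\subseteq\mathcal R^i$. When all states are regular, Parts B and C give $\mathcal R^i\subseteq\mathcal C\subseteq\mathcal R^o$, so the three regions coincide.

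We now derive (2). Without secrecy, replacing $U_K$ by $X$ and $\rho_{K+1}$ by $0$ preserves (1a)–(1c). We may therefore assume

$$U_K=X,\qquad\rho_{K+1}=0.\tag{6}$$

Put $\sigma_m=\rho(0,m)$. Then (1) asks for numbers $0=\sigma_0\le\dots\le\sigma_K$ with

$$\sum_{j\le m}R_j\le\sigma_m,\qquad \sigma_m\le\sigma_l+\omega(l,m)\quad(l<m).$$

By induction $\sigma_m\le L_m$, which gives (2).

Conversely, assume (2) and set $\sigma_m=\min_{j\ge m}L_j$. This sequence is finite and nondecreasing, starts at $0$, and satisfies $\sigma_m\ge\sum_{j\le m}R_j$. Fix $l<m$, and write $\sigma_l=L_j$ with $j\ge l$. If $j\ge m$, then $\sigma_m\le\sigma_l$. Otherwise, because $\omega(\cdot,m)$ is nonincreasing,

$$\sigma_m\le L_m\le L_j+\omega(j,m)\le\sigma_l+\omega(l,m).$$

So (1) holds. ∎

### B. Converse Part

Take a code as in Definition 1, and put

$$r_j=\tfrac1n\log\mu_j\ge R_j-\gamma,\qquad \delta=\tfrac1n+\epsilon\Big(1+\sum_jr_j\Big).$$

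By Fano's inequality and the secrecy constraints,

$$H(M^{d_{a,s}}|Y_a^n,\Phi_{a,s})\le n\delta,\qquad I(M_{B_{a,s}};Y_a^n,\Phi_{a,s})\le n\delta.\tag{7}$$

Every conference is a function of $Y_0^n$, and some demand equals $K$. Hence $H(M^K|Y_0^n)\le n\delta$. It follows that $\sum_jr_j\le\frac1nI(X^n;Y_0^n)+\delta$. So the $r_j$ stay bounded, and $\delta\to0$ as $\epsilon\to0$ and $n\to\infty$.

Apply Lemma 3 with $A_j=M^j$. Set $t_0=0$ and define

$$\rho_j=r_j+t_j-t_{j-1}\quad(1\le j\le K),\qquad \rho_{K+1}=\tfrac1nI(X^n;Y_0^n|M^K)-t_K .$$

The Markov relations give

$$
\begin{aligned}
I(M_j;Y_a^n|M^{j-1})&=I(X^n;Y_a^n|M^{j-1})-I(X^n;Y_a^n|M^j),\\
I(U_j;Y_a|U_{j-1})&=I(X;Y_a|U_{j-1})-I(X;Y_a|U_j).
\end{aligned}
$$

Substitute (5a), and also (5c) when $j=1$. Since $H(M_j|M^{j-1})=nr_j$, we obtain for $a=1,2$

$$
\begin{aligned}
\Delta_{a,1}&\le\tfrac1nH(M_1|Y_a^n),\\
\Delta_{a,j}&=\tfrac1nH(M_j|M^{j-1},Y_a^n),\qquad 2\le j\le K,\\
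\Delta_{a,K+1}&=\tfrac1n\big[I(X^n;Y_0^n|M^K)-I(X^n;Y_a^n|M^K)\big]\ge0 .
\end{aligned}\tag{8}
$$

In particular $\rho_j\ge\Delta_{1,j}\ge0$ for $j\ge2$, and $\rho_1=r_1+t_1\ge0$. We check the four conditions of $\mathcal R^o$.

*Condition (1a).* We have $\rho(0,m)=\sum_{j\le m}r_j+t_m\ge\sum_{j\le m}r_j$.

*Condition (1b).* For $0\le l\le K$,

$$
\begin{aligned}
\rho(l,K+1)&=\tfrac1nH(M^K|M^l)+\tfrac1nI(X^n;Y_0^n|M^K)-t_l\\
&\le\tfrac1nI(X^n;Y_0^n|M^l)-t_l+\delta\\
&\le I(X;Y_0|U_l)+\delta .
\end{aligned}
$$

The first inequality uses $H(M^K|Y_0^n)\le n\delta$. The second is (5b), or (5c) when $l=0$.

*Condition (4).* With $d=d_{a,s}$, (8) and (7) give

$$\sum_{j\le d}[\Delta_{a,j}]^+\le\tfrac1nH(M^d|Y_a^n)\le\tfrac1n\log\nu_{a,s}+\delta\le C_{a,s}+\gamma+\delta .$$

*Condition (1d).* Let $d<m\le K$, $B'=B_{a,s}\cap[1:m]$ and $V=(Y_a^n,\Phi_{a,s})$. By (7) and (8),

$$
\begin{aligned}
n\sum_{j\in B'}r_j&\le H(M_{B'}|V)+n\delta\le H(M_{B'}|V,M^d)+2n\delta\\
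&\le H(M^m|Y_a^n,M^d)+2n\delta=n\Delta_a(d,m)+2n\delta .
\end{aligned}
$$

The last equality uses $d\ge1$. The case $m=K+1$ follows from the case $m=K$, since $\Delta_{a,K+1}\ge0$.

*Cardinalities and limit.* The values of $U_0,\dots,U_K$ form a rooted tree, which we reduce from the root downward. Consider a node of depth $j-1$. To each child $u$ attach the vector made of $p_{X|U_j=u}$ and the numbers $H(Y_a|U_m,U_j=u)$, for $a=0,1,2$ and $j\le m\le K$.

These vectors lie in an affine space of dimension at most $|\mathcal X|-1+3K$. By Carathéodory's theorem, the children can be reweighted so that at most $|\mathcal X|+3K$ remain and the average vector is unchanged. This preserves $p_X$ and every $H(Y_a|U_m)$, and hence every $\Delta_{a,j}$. In the end $|\mathcal U_j|\le(|\mathcal X|+3K)^j$.

The chains now lie in a compact set, and $\sum_j\rho_j\le\log|\mathcal X|+\delta$. Let $\epsilon,\gamma\to0$ and $n\to\infty$, and pass to a convergent subsequence. This proves $\mathcal C\subseteq\mathcal R^o$. ∎

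### C. Direct Part

Assume that all states are regular. Fix a point of $\mathcal R^i$ with its chain and layer rates. Without secrecy, assume (6). Replace infinite link capacities by sufficiently large finite ones.

Fix $\eta\in(0,1)$. Choose $\theta>0$ such that $5\theta<\eta$, and $5\theta<\eta\rho_j$ for every positive $\rho_j$. Put

$$\gamma=\eta\big(1+\rho(0,K+1)\big),\qquad\mu_j=\lfloor2^{n[R_j-\gamma]^+}\rfloor,\qquad\kappa_j=\lfloor2^{n(1-\eta)\rho_j}\rfloor,$$

and $\kappa(l,m)=\kappa_{l+1}\cdots\kappa_m$. Messages outside $J=\{j:R_j>\gamma\}$ are constant. We call a quantity *negligible* if it decays exponentially in $n$.

#### Codebook generation

All of the following are drawn independently.

1. For $j=1,\dots,K+1$ and each path $w^j\in\prod_{l\le j}[1:\kappa_l]$, draw $\mathbf u_j(w^j)$ from $\mathbf u_{j-1}(w^{j-1})$ through the memoryless channel $p_{U_j|U_{j-1}}$. Write $\mathbf x=\mathbf u_{K+1}$.
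2. For $j\le K$, draw a uniformly random function $\pi_j$ from the paths $w^j$ to $[1:\mu_j]$.
3. For each $(a,s)$, draw two uniformly random bin maps into $[1:\lceil2^{nC_{a,s}}\rceil]$. The map $\beta_{a,s}$ acts on paths of length $d_{a,s}$. The map $\beta'_{a,s}$ acts on the output sequences of the other decoder.

#### Encoding and decoding scheme

Under the *ideal law* $\bar p$, the path $W^{K+1}$ is uniform, $M_j=\pi_j(W^j)$, and $\mathbf x(W^{K+1})$ is sent.

The actual **encoder**, given $m^K$, draws the path from $\bar p(w^{K+1}|m^K)$ and sends its codeword. It picks any path if $\bar p(m^K)=0$. The $L_1$ distance between the actual and ideal joint laws equals $\|\bar p_{M^K}-\mathrm{unif}\|_1$. We show below that this is negligible, and we carry out the analysis under $\bar p$.

For $a=0,1,2$, let

$$q_{a,l}(\mathbf y|w^l)=\prod_{i=1}^np_{Y_a|U_l}\big(y_i|u_{l,i}(w^l)\big).$$

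Call $\mathbf y\in\mathcal Y_a^n$ *typical with* $w^m$ if

$$\big|\tfrac1n\log q_{a,l}(\mathbf y|w^l)+H(Y_a|U_l)\big|\le\theta\qquad\text{for all }0\le l\le m.$$

The decoders use two rules.

**Rule 1 for $(a,s)$.** Given a bin index of $\beta_{a,s}$, find the unique path $w^{d_{a,s}}$ in that bin with which $Y_a^n$ is typical. If $C_{a,s}=0$, there is one bin and no help is needed.

**Rule 2 for $(a,s)$.** Given $\beta'_{a,s}(Y_b^n)$, find the unique $w^{K+1}$ such that, for some $\tilde{\mathbf y}_b$ in that bin, both $Y_a^n$ and the pair $(Y_a^n,\tilde{\mathbf y}_b)$ are typical with $w^{K+1}$.

In state $s$ with leader $a$, the conference runs as follows.

1. Under (S1), the leader receives nothing and applies Rule 1 for $(a,s')$. Under (S2) or (S3), decoder $b$ sends $\beta'_{a,s}(Y_b^n)$ and the leader applies Rule 2. Either way, the leader obtains a path estimate $\hat W$ of length at least $\max\{d_{1,s},d_{2,s}\}$.
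2. The leader sends $\beta_{b,s}(\hat W^{d_{b,s}})$, and decoder $b$ applies Rule 1 for $(b,s)$.
3. Each decoder applies the maps $\pi_j$ to its path estimate.

#### Error probability analysis

Probabilities are averaged over the random code. By the Chernoff bound, except with negligible probability, each of $Y_0^n,Y_1^n,Y_2^n$ is typical with $W^{K+1}$. The true path then passes both rules.

A path $\tilde w^m$ *branches at* $l<m$ if $\tilde w^l=W^l$ and $\tilde w_{l+1}\ne W_{l+1}$. There are at most $\kappa(l,m)$ such paths, and none unless $\rho_{l+1}>0$. Conditioned on the true path, its codewords and the outputs, such a path satisfies

$$E\,q_{a,m}(Y_a^n|\tilde w^m)=q_{a,l}(Y_a^n|W^l).\tag{9}$$

Typicality with $\tilde w^m$ forces $q_{a,m}/q_{a,l}\ge2^{n(I(U_m;Y_a|U_l)-2\theta)}$. By Markov's inequality,

$$\Pr\{Y_a^n\text{ is typical with }\tilde w^m\}\le2^{-n(I(U_m;Y_a|U_l)-2\theta)}.\tag{10}$$

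*Rule 1.* Suppose the correct bin index is supplied, and let $d=d_{a,s}$. By (10) and (1c), some path branching at $l$ passes with probability at most

$$\kappa(l,d)\,2^{-n(I(U_d;Y_a|U_l)+C_{a,s}-2\theta)}\le2^{-n(\eta\rho(l,d)-2\theta)}.\tag{11}$$

This is negligible, since only $l$ with $\rho_{l+1}>0$ occur.

*Rule 2.* Let $\tilde w^{K+1}$ branch at $l$. By (10), it passes with $\tilde{\mathbf y}_b=Y_b^n$ with probability at most

$$2^{-n(I(X;Y_0|U_l)-2\theta)}.\tag{12}$$

Now suppose that $Y_a^n$ is typical with $\tilde w^{K+1}$. Any $\tilde{\mathbf y}_b$ that makes the pair typical satisfies

$$p^n\big(\tilde{\mathbf y}_b\,|\,\mathbf x(\tilde w^{K+1}),Y_a^n\big)\ge2^{-n(H(Y_b|X,Y_a)+2\theta)}.$$

So there are at most $2^{n(H(Y_b|X,Y_a)+2\theta)}$ such sequences. Each one other than $Y_b^n$ falls in the announced bin with probability at most $2^{-nC_{a,s}}$. The path therefore passes with some $\tilde{\mathbf y}_b\ne Y_b^n$ with probability at most

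$$2^{-n(I(X;Y_a|U_l)+C_{a,s}-H(Y_b|X,Y_a)-4\theta)}.\tag{13}$$

Summed over the paths branching at $l$, (12) is negligible by (1b). The same holds for (13) provided that

$$\rho(l,K+1)\le I(X;Y_a|U_l)+C_{a,s}-H(Y_b|X,Y_a).\tag{14}$$

Under (S2),

$$C_{a,s}-H(Y_b|X,Y_a)\ge H(Y_b|Y_a,U_l)-H(Y_b|X,Y_a)=I(X;Y_b|Y_a,U_l),$$

so (14) follows from (1b). Under (S3), $H(Y_b|X,Y_a)=0$, and (14) follows from (6) and (1c).

Thus the leader errs with negligible probability. When it is right, decoder $b$ receives the correct bin index, and (11) applies.

#### Uniformity and secrecy analysis

For $m\in J$, (1a) and the choice of $\gamma$ give

$$\prod_{j\le m}\mu_j\le2^{n((1-\eta)\rho(0,m)-\eta)}.$$

Also $\bar p(W^m)=1/\kappa(0,m)$. Apply Lemma 4 with constant $Z$, $B=J$ and $\xi=O(2^{-n\eta})$. It shows that $E\|\bar p_{M^K}-\mathrm{unif}\|_1$ is negligible.

Now fix $(a,s)$ such that $B=B_{a,s}\cap J$ is nonempty, and let $d=d_{a,s}$. Decoder $a$ is either not the leader, or is a leader under (S1). Hence, except with negligible probability, $\Phi_{a,s}$ equals a fixed function of $W^d$. It suffices to hide $M_B$ from $Z=(Y_a^n,W^d)$.

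For a fixed codebook and $m\in B$,

$$\bar p(W^m|Z)=\frac{\bar p(Y_a^n|W^m)}{\kappa(d,m)\,\bar p(Y_a^n|W^d)}.$$

For the denominator, $q_{a,d}(\cdot|W^d)$ is a probability distribution, so

$$\Pr\{\bar p(Y_a^n|W^d)<2^{-n\theta}q_{a,d}(Y_a^n|W^d)\}\le2^{-n\theta}.$$

The numerator is the average of $q_{a,K+1}(Y_a^n|\tilde w^{K+1})$ over the extensions of $W^m$. Group these by branching point, counting the true path as $l=K+1$. By (9), the conditional mean of the numerator is at most

$$\sum_{l=m}^{K+1}\frac{q_{a,l}(Y_a^n|W^l)}{\kappa(m,l)}.$$

The numerator exceeds $2^{n\theta}$ times this sum with probability at most $2^{-n\theta}$. Using typicality of the true path, we conclude that, except with negligible probability,

$$\bar p(W^m|Z)\le2^{4n\theta}\sum_{l=m}^{K+1}\frac{2^{nI(U_l;Y_a|U_d)}}{\kappa(d,l)}.$$

On the other hand, for each $l\ge m$, (1d) and the choice of $\gamma$ give

$$\prod_{j\in B,\ j\le m}\mu_j\le2^{n((1-\eta)\rho(d,l)-I(U_l;Y_a|U_d)-\eta)}.$$

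We may therefore apply Lemma 4 to each codebook with $\xi=O(2^{-n(\eta-4\theta)})$, and the average of $\Pr(\mathcal G^c)$ is negligible. So $E\|\bar p_{M_BZ}-\mathrm{unif}\times\bar p_Z\|_1$ is negligible.

There are finitely many error probabilities and distances, so some realization of the code makes all of them negligible. Under the actual law, the error probabilities are then negligible. So is

$$\tau=\tfrac12\|p_{M_BV}-\mathrm{unif}\times p_V\|_1,\qquad V=(Y_a^n,\Phi_{a,s}).$$

Let $h_2$ be the binary entropy function. Continuity of entropy in total variation and Jensen's inequality give

$$I(M_B;V)\le h_2(\tau)+\tau\sum_j\log\mu_j\longrightarrow0 .$$

Letting $\eta\to0$ proves $\mathcal R^i\subseteq\mathcal C$ and completes the proof of Theorem 1. ∎

*Remark.* Without secrecy, fixing the encoder's randomness gives a deterministic encoder. In Case 1, decoder 1 also need not know the state, however many link capacities there are. By (4), it can bin each $W_j$ separately at rate $[\Delta_{2,j}]^+$ and send the bin indices in order. Decoder 2 then decodes one layer at a time, by the estimate (11).

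### D. Proof for Cases 1 and 2

In both cases $L_1=I(U_1;Y_2)$. The two terms defining $L_2$ both equal $I(U_2;Y_2)+C_{12}$, by the chain rule. Also $\omega(l,3)=I(U_3;Y_1|U_l)$, which gives $L_3$ as in (3). In Case 1 we have $U_3=X$, and these bounds are the five inequalities of the outer region in [1].

In Case 2,

$$\omega(l,4)=\min\{I(X;Y_1|U_l)+C_{21},\ I(X;Y_0|U_l)\}.$$

For $l<3$, the chain rule gives $\omega(l,4)\ge I(U_3;Y_1|U_l)+\omega(3,4)$. Hence $L_l+\omega(l,4)\ge L_3+\omega(3,4)$, and so $L_4=L_3+\omega(3,4)$. This is the last line of (3). ∎

### E. Proof for the Vector Gaussian BC

We show that the relations (5) can always be met by a Gaussian chain. The rotation step comes from [14]. We iterate it in order to keep the equalities (5a) at all levels simultaneously.

**Lemma 5.** *Let $(A_1,\dots,A_K,X^n)$ be as in Lemma 3, for the Gaussian channel with average power at most $P$. Then (5) holds for some Gaussian chain and some $t_1,\dots,t_K\ge0$.*

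*Proof.* In Steps 1–4 we assume that $G_1$ and $G_2$ have full column rank.

*Step 1: iteration.* Let chain $0$ be the one given by Lemma 3, and put $\Sigma_0=E[XX^{\mathsf T}]$. Gaussian inputs maximize mutual information, so (5c) holds with $\psi_a(\Sigma_0)$ on the right.

Given chain $i$, take two independent copies $(U^K,X)$ and $(U'^K,X')$. Let $X^\pm=(X\pm X')/\sqrt2$. Send $(X^+,X^-)$ over two channel uses, with outputs $Y_a^\pm$. Apply Lemma 3 with $n=2$ and $A_j=(U_j,U_j')$, and call the result chain $i+1$. Its input again has second-moment matrix $\Sigma_0$.

The rotation preserves the joint law of the two noise vectors. Hence

$$\tfrac12I(X^+,X^-;Y_a^+,Y_a^-|U_j,U_j')=I(X;Y_a|U_j).$$

Write $F^{(i)}_{a,j}$ for $I(X;Y_a|U_j)$ in chain $i$, and put $\tau_j^{(i)}=\frac12I(Y_1^+;Y_2^-|U_j,U'_j)$. Lemma 3 gives

$$F^{(i)}_{a,j}=F^{(i+1)}_{a,j}+\tau^{(i)}_j\quad(a=1,2),\qquad F^{(i)}_{0,j}\le F^{(i+1)}_{0,j}+\tau^{(i)}_j .\tag{15}$$

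Thus $\sum_i\tau_j^{(i)}\le F^{(0)}_{1,j}<\infty$, and $\tau_j^{(i)}\to0$.

*Step 2: a limit.* Let $\lambda_j^{(i)}$ be the conditional law of $X$ given $U_j$ in chain $i$, viewed as a random probability measure. Let $v_j^{(i)}=\int\|x\|^2d\lambda_j^{(i)}$, so that $Ev_j^{(i)}\le P$.

The measures with second moment at most a given constant form a weakly compact set. Hence the pairs $(\lambda_j^{(i)},v_j^{(i)})$ are tight. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that they converge almost surely to $(\lambda_j,v_j)$, with $v_j<\infty$, for every $j$.

The quantity $I_\lambda(X;Y_a)$ is continuous along weakly convergent input laws with bounded second moments. Indeed, the output densities $f$ are uniformly bounded and converge pointwise, so $\int f\ln f$ converges on every ball. The tails are uniformly small, because for some constant $c$

$$f(y)|\ln f(y)|\le(c+\|y\|)f(y)+2e^{-\|y\|/2}.$$

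Moreover $0\le I_{\lambda_j^{(i)}}(X;Y_a)\le c'\log(1+c'v_j^{(i)})$ for some constant $c'$. These variables are therefore uniformly integrable. Along the subsequence,

$$F^{(i)}_{a,j}=E\,I_{\lambda^{(i)}_j}(X;Y_a)\longrightarrow E\,I_{\lambda_j}(X;Y_a).$$

*Step 3: the limit is Gaussian.* Let $\lambda'_j$ be an independent copy of $\lambda_j$. Mutual information is lower semicontinuous under weak convergence. Fatou's lemma and $\tau_j^{(i)}\to0$ thus show that, almost surely, $Y_1^+$ and $Y_2^-$ are independent when $(X,X')\sim\lambda_j\times\lambda_j'$.

The noises in $Y_1^+$ and $Y_2^-$ are independent and have nonvanishing characteristic functions. So $G_1X^+$ and $G_2X^-$ are independent. By the rank assumption, $X^+$ and $X^-$ are independent.

The Kac–Bernstein theorem states that two independent real variables whose sum and difference are independent are Gaussian, possibly degenerate, with equal variances. Apply it to every linear projection. It shows that $\lambda_j$ and $\lambda'_j$ are almost surely Gaussian with the same covariance. As they are independent copies, this covariance is almost surely a constant $\Sigma_j$. Hence $F^{(i)}_{a,j}\to\psi_a(\Sigma_j)$ along the subsequence.

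*Step 4: nesting.* Let $\hat\lambda$ denote a characteristic function, and fix $\alpha\in\mathbb R^k$. For $1\le j<K$, the variable $U_j$ is a function of $U_{j+1}$. Jensen's inequality gives

$$E|\hat\lambda_j^{(i)}(\alpha)|^2\le E|\hat\lambda_{j+1}^{(i)}(\alpha)|^2 .$$

In the limit, $e^{-\alpha^{\mathsf T}\Sigma_j\alpha}\le e^{-\alpha^{\mathsf T}\Sigma_{j+1}\alpha}$, so $\Sigma_j\succeq\Sigma_{j+1}$. By Fatou's lemma,

$$\alpha^{\mathsf T}\Sigma_1\alpha\le E\int(\alpha^{\mathsf T}x)^2d\lambda_1\le\alpha^{\mathsf T}\Sigma_0\alpha .$$

So the $\Sigma_j$ define a Gaussian chain. Now sum (15) over $i$, and add $\sum_i\tau_j^{(i)}$ to the offset $t_j$ of chain $0$. This gives (5a) and (5b).

*Step 5: general matrices.* Append $\varepsilon X+\tilde Z_a$ to $Y_a$, for $a=1,2$, where the $\tilde Z_a$ are independent standard Gaussian vectors. The new channel matrices have full column rank. Each normalized mutual information on the left of (5) changes by at most $\varepsilon^2P\log e$. So does each $\psi_a(\Sigma)$ with $\operatorname{tr}\Sigma\le P$. The matrices and offsets obtained above stay bounded as $\varepsilon\to0$, and any limit point satisfies (5). ∎

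*Converse part of Theorem 2.* Part B uses only the relations (5), the Markov property of the chain, and $t_j\ge0$. It therefore applies with Lemma 5 in place of Lemma 3. The set of Gaussian chains is compact, and $\sum_j\rho_j\le\psi_0(\Sigma_0)+\delta$. The limit can thus be taken without a cardinality bound. Finally, (4) implies (1c).

*Direct part of Theorem 2.* Use Part C with densities and differential entropies. The Chernoff bound still applies, since the log-densities are quadratic forms in Gaussian vectors. Two changes are needed.

First, multiply all $\Sigma_j$ by a common factor below one, so close to one that no mutual information in (1) changes by more than $\theta$. The choice of $\theta$ absorbs this loss. The selected codeword then has energy above $nP$ only with negligible probability. In that event the encoder sends zero, which changes the joint law by a negligible distance.

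Second, consider a state with $C_{a,s}=\infty$ and $B_{a,s}=\emptyset$, and make $a$ its leader. By (12) and (1b), $W^{K+1}$ can be decoded from $Y_0^n$ with negligible error. Once the code is fixed, decoder $b$ sends a finite quantization of $Y_b^n$. By martingale convergence of the posterior probabilities, a sufficiently fine quantizer raises the optimal error probability by at most $2^{-n}$. The leader decodes $W^{K+1}$, and the conference continues as in Part C.

This proves that (1), over Gaussian chains, is the capacity region. Without secrecy, Part A turns it into (2), with (6) corresponding to $\Sigma_K=0$. ∎
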